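# Sharp Error Thresholds for Segment-based Cuts in Assortment Optimization under the Mixed-Logit Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how many linear cuts are needed to obtain a strong relaxation of the mixed-logit no-purchase probability. Recent exact methods for assortment optimization split the customer classes into segments and bound this probability, for each segment, by outer-approximation and supermodular cuts. We allow arbitrary valid cuts and measure their additive error against the convex hull. The answer changes at two constants: $\varphi^{-5}\approx 0.0902$, where $\varphi$ is the golden ratio, and $1/e$. Any error below $\varphi^{-5}$ requires exponentially many cuts in the number of products, even for one class. Above $\varphi^{-5}$, the required number is bounded independently of the number of products. For a segment of $g$ classes, it is $2^{2^{\Theta(g)}}$ when the error is below $1/e$, and $2^{\Theta(g)}$ when it is above. The main tool is a rounding procedure that removes duplicate products from a random assortment and loses at most $\varphi^{-5}$ for every logit class simultaneously.

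**Notation:** We write $[m]=\{1,\ldots,m\}$ and $t_+=\max\{t,0\}$. A set $S\subseteq[m]$ is identified with its indicator vector, $e_j$ is the $j$-th unit vector, and $v(S)=\sum_{j\in S}v_j$. Throughout,
$$\varphi=\frac{1+\sqrt5}{2},\qquad \gamma=\varphi^{-5}=\frac{5\sqrt5-11}{2}.$$

## 1 Introduction

A retailer choosing an assortment must anticipate how customers substitute among the products on offer. The mixed-logit (MMNL) model describes this behavior through a collection of customer classes, each following a multinomial logit model. It is very expressive (McFadden and Train, 2000), but it leads to NP-hard assortment problems (Bront et al., 2009). Exact methods therefore depend on the quality of their continuous relaxations.

Our study starts from the method of Pham and Mai (2024). They express the objective through the no-purchase probabilities of the classes, which are convex and supermodular, and replace these by outer-approximation and supermodular cuts. To limit the size of the master problem, they group the classes into segments and generate cuts for each segment. The cuts are exact at the assortments that generate them, which ensures finite convergence.

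Branch-and-Cut, however, also uses the cuts at fractional points, where they can lie far below the convex hull. This raises the question of the present paper: *if we may choose any valid cuts, how many does a segment need in order to come within a given distance of its convex hull?*

**Our contributions:**

(i) We determine the worst-case growth of this number at every fixed error $\delta\in(0,1)$ other than the two thresholds themselves. For a segment of $g$ classes and $m$ products, it is as follows.

| Error | Number of cuts |
|---|---|
| $0<\delta<\varphi^{-5}$ | $2^{\Theta(m)}$, for every fixed $g\ge1$ |
| $\varphi^{-5}<\delta<1/e$ | $2^{2^{\Theta(g)}}$, in the worst case over all $m$ |
| $1/e<\delta<1$ | $2^{\Theta(g)}$, in the worst case over all $m$ |

(ii) We prove a rounding result that explains why the first threshold does not depend on $g$. Consider a random assortment that may contain several copies of a product, with at most one copy on average. It can be turned into an ordinary random assortment with the same marginals, so that no logit class loses more than $\varphi^{-5}$ in purchase probability. The rounding does not use the preferences.

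(iii) For a single class, we show that $K$ closed-form cuts and the nonnegativity bound have error at most $\varphi^{-5}+1/K^2$. Three cuts thus guarantee $0.202$ and eleven guarantee $0.099$. In contrast, all outer-approximation and supermodular cuts together can have error $1/4-o(1)$ or more.

**Paper outline:** We discuss earlier work in Section 2 and state the main result in Section 3. Section 4 constructs the cuts, Section 5 proves the lower bounds, and Section 6 closes with open questions.

## 2 Literature review

Exact approaches to MMNL assortment optimization include the linear formulation of Bront et al. (2009) and the conic formulation of Şen et al. (2018). Outer-approximation and submodular cuts were combined for logit facility location by Ljubić and Moreno (2018), and Mai and Lodi (2020) aggregated outer-approximation cuts over groups of customers. Pham and Mai (2024) brought both ideas to assortment optimization.

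The supermodular cuts are due to Nemhauser and Wolsey (1981). For a concave function of a linear form, they were strengthened through lifting by Ahmed and Atamtürk (2011) and Shi et al. (2022). See also Chen et al. (2024) and Li et al. (2026). This literature concentrates on facets and computational performance.

On the worst-case side, Calinescu et al. (2007) show that, for a nonnegative monotone submodular function, the bound given by the Nemhauser–Wolsey inequalities is within a factor $e/(e-1)$ of the concave closure. In our setting, this gives error $1/e$ with $2^m$ cuts. It is the best earlier guarantee that we know for an explicit family.

The closest work on the number of cuts concerns the knapsack polytope. Bienstock (2008) approximates it within any fixed accuracy by an extended formulation of polynomial size. Faenza and Sanità (2015) show that, in the original variables, every sufficiently small error requires superpolynomially many inequalities. Our first lower bound borrows the shape of their instance, which has one heavy item and many light ones. Our second uses the partition systems of Feige (1998), in the spirit of Nisan (2002).

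Our work is also related to the water-filling relaxation of Feng et al. (2026) for Nash social welfare and scheduling. The inequalities of Section 4.2 are the linear pieces of such a relaxation for the function $1/(1+t)$. They can also be viewed as limits of the lifted inequalities of Ahmed and Atamtürk (2011). Our contribution there is the error bound and its optimality. To our knowledge, the rounding result and the three regimes above are new.

## 3 Segment-based Cuts under the MMNL Model

### 3.1 Problem Formulation

There are $m$ products and $n$ customer classes. Class $i$ has probability $\rho_i$, preference weights $v_{ij}\ge0$ and revenues $r_{ij}\ge0$. We scale the no-purchase weights to one. The no-purchase probability of class $i$ under an assortment $x\in\{0,1\}^m$ is then
$$\Phi_i(x)=\frac{1}{1+v_i^{\top}x}.$$
We use the same formula for all $x\in\mathbb R^m_+$, and omit the index when there is one class.

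Let $r_i=\max_j r_{ij}$, and partition the classes into segments $\mathcal G_1,\ldots,\mathcal G_L$. Pham and Mai (2024) write revenue maximization as the minimization of
$$\sum_{l\in[L]}\Big(R_l(x)+\sum_{j\in[m]}x_jG^j_l(x)\Big),$$
where
$$R_l=\sum_{i\in\mathcal G_l}\rho_ir_i\Phi_i,\qquad G^j_l=\sum_{i\in\mathcal G_l}\rho_i(r_i-r_{ij})v_{ij}\Phi_i .$$
Their master problem replaces each $R_l$ and $G^j_l$ by a variable bounded below by cuts. After division by its value at the empty assortment, each of these functions, if nonzero, has the form
$$R(x)=\sum_{i\in[g]}w_i\Phi_i(x),\qquad w_i\ge0,\quad\sum_{i\in[g]}w_i=1 .$$
We call $R$ a *segment function*. As a set function, it is nonincreasing and supermodular.

A *cut* is an affine function $c(x)=a-p^{\top}x$ with $c\le R$ on $\{0,1\}^m$. By linear programming duality, all cuts together give the convex envelope
$$\check R(x)=\max_{c\text{ a cut}}c(x)=\min\big\{\mathbb E R(X):\ X\in\{0,1\}^m\text{ random},\ \mathbb EX=x\big\},\qquad x\in[0,1]^m .$$
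This function is continuous and nonincreasing. The *error* of a family $\mathcal C$ of cuts is
$$\max_{x\in[0,1]^m}\Big(\check R(x)-\max_{c\in\mathcal C}c(x)\Big).$$

To interpret it, suppose that revenues are equal within each class, so that every $G^j_l$ vanishes. Families of error $\delta$ then give a continuous relaxation within $\delta\sum_i\rho_ir_i$ of the one given by all cuts. This holds under any capacity constraints and at every node of the search tree.

Let $N(m,g,\delta)$ be the least $N$ such that every segment function with $m$ products and $g$ classes has a family of at most $N$ cuts with error at most $\delta$. It is nondecreasing in $m$ and $g$, since products and classes of weight zero can be added. Put $N(g,\delta)=\sup_mN(m,g,\delta)$. Our main result is the following.

**Proposition 1.** *Fix $\delta\in(0,1)$. With implicit constants depending on $\delta$:*

*(a) if $\delta<\gamma$, then $N(m,g,\delta)=2^{\Theta(m)}$ as $m\to\infty$, for every fixed $g\ge1$;*

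*(b) if $\gamma<\delta<1/e$, then $N(g,\delta)$ is finite for every $g$, and $N(g,\delta)=2^{2^{\Theta(g)}}$ as $g\to\infty$;*

*(c) if $\delta>1/e$, then $N(g,\delta)=2^{\Theta(g)}$ as $g\to\infty$.*

The upper bounds are Propositions 4 and 5, and the lower bounds are Propositions 7–9.

### 3.2 The Traditional Outer-Approximation and Supermodular Cuts

Consider one class, and write $\Delta_j(S)=\Phi(S)-\Phi(S\cup\{j\})$. For an assortment $S$ with $\lambda=\Phi(S)$, the three cuts used by Pham and Mai (2024) are
$$2\lambda-\lambda^2(1+v^{\top}x),\tag{1}$$
$$\Phi(S)-\sum_{j\notin S}\Delta_j(S)\,x_j+\sum_{j\in S}\Delta_j([m]\setminus\{j\})(1-x_j),\tag{2}$$
$$\Phi(S)-\sum_{j\notin S}\Delta_j(\emptyset)\,x_j+\sum_{j\in S}\Delta_j(S\setminus\{j\})(1-x_j).\tag{3}$$
Their segment-based cuts are weighted sums of these. The next result, proved in the Appendix, shows that even the complete family can stay well above the threshold $\gamma$.

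**Proposition 2.** *For every integer $k\ge2$, there is a class with $k^2+1$ products for which the zero cut and all cuts (1)–(3) together have error at least $1/4-O(1/k)$.*

## 4 Small Families of Strong Cuts

Our constructions pass through a relaxation in which a product may be offered in several copies. In that relaxation, similar products are interchangeable, and this is why few cuts suffice. We first bound the loss caused by allowing copies.

### 4.1 Removing Duplicate Products

**Proposition 3.** *Let $Z$ be a random vector taking finitely many values, with $Z_j\in\{0\}\cup[1,\infty)$ for all $j$, and suppose that $x=\mathbb EZ\in[0,1]^m$. There is a random assortment $X$ with $\mathbb EX=x$ such that*
$$\mathbb E\,\frac1{1+v^{\top}X}\ \le\ \mathbb E\,\frac1{1+v^{\top}Z}+\gamma\qquad\text{for all }v\in\mathbb R^m_+ .$$

**Proof.** We keep one copy of each product present in $Z$ and restore the marginals by independent sampling.

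Let $T=\{j:Z_j>0\}$ and $\pi_j=\Pr(j\in T)$. Since $\pi_j\le x_j\le1$, there is $\beta_j\in[0,1]$ with $\pi_j+(1-\pi_j)\beta_j=x_j$. Let $A$ contain each $j$ with probability $\beta_j$, independently across products and independently of $Z$. Then $X=T\cup A$ has marginals $x$. Define also
$$Y_j=Z_j-(1-\beta_j)\mathbf 1[j\in T].$$
This variable is nonnegative, vanishes when $j\notin T$, and has mean $x_j-(1-\beta_j)\pi_j=\beta_j$.

Now fix $v$. For a deterministic set $S$, let $H(S)=\mathbb E\,\Phi(S\cup A)$, which is nonincreasing in $S$. Put
$$s=\sqrt{1-H(\emptyset)}\in[0,1),\qquad\kappa=\frac{1-s}{1+s},\qquad\text{so that}\quad\frac1{H(\emptyset)}=\frac{(1+\kappa)^2}{4\kappa}.$$
Conditionally on $j\in A$, the set $A$ has the law of $A\cup\{j\}$. Summing the purchase probabilities of the products therefore gives
$$\sum_j\beta_jv_jH(\{j\})=\mathbb E\big[v(A)\Phi(A)\big]=1-H(\emptyset)=s^2.\tag{4}$$

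We claim that every realization of $Z$ satisfies
$$H(T)-\Phi(Z)\ \le\ \kappa\,H(T)\,v^{\top}Y.\tag{5}$$
Fix a realization and write
$$h=H(T),\qquad d=\sum_{j\in T}(1-\beta_j)v_j,\qquad b=1+v(T),\qquad\psi=1+v^{\top}Z .$$
Then $\psi\ge b\ge1+d$ and $h\le1/b$, and (5) reads
$$h-\frac1\psi\le\kappa h\,(\psi-1-d).$$

We need one more bound on $h$. Let $V=1+\sum_{j\in T}\beta_jv_j+v(A\setminus T)$, so that $h=\mathbb E[1/(V+d)]$. Jensen's inequality over $A\cap T$ gives $\mathbb E[1/V]\le H(\emptyset)$. The map $y\mapsto y/(1+dy)$ is concave and increasing, and it sends $1/V$ to $1/(V+d)$. Hence $h\le H(\emptyset)/(1+dH(\emptyset))$, that is,
$$\frac1h\ \ge\ \frac{(1+\kappa)^2}{4\kappa}+d.\tag{6}$$

*Case 1: $\kappa hb^2\ge1$.* Here
$$h-\frac1\psi\le\frac1b-\frac1\psi\le\frac{\psi-b}{b^2}\le\kappa h(\psi-b)\le\kappa h(\psi-1-d).$$

*Case 2: $\kappa hb^2<1$.* Since $1/\psi+\kappa h\psi\ge2\sqrt{\kappa h}$, it suffices to prove $h(1+\kappa(1+d))\le2\sqrt{\kappa h}$. Equivalently, we need
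$$\frac{(1+\kappa(1+d))^2}{4\kappa}\le\frac1h.\tag{7}$$
If $\kappa(1+d)\ge1$, the left side of (7) is at most $\kappa(1+d)^2\le\kappa b^2<1/h$. If $\kappa(1+d)<1$, it equals
$$\frac{(1+\kappa)^2}{4\kappa}+d\,\frac{2+2\kappa+\kappa d}{4}\ \le\ \frac{(1+\kappa)^2}{4\kappa}+d,$$
and (6) applies. This proves (5).

Finally, $H(T)\le H(\{j\})$ whenever $Y_j>0$. Taking expectations in (5) and using (4), we obtain
$$\mathbb E\Phi(X)-\mathbb E\Phi(Z)\le\kappa\sum_jv_jH(\{j\})\,\mathbb EY_j=\frac{s^2(1-s)}{1+s}.$$
The logarithmic derivative of the last expression is $2/s-2/(1-s^2)$. Its maximum is therefore attained at $s=1/\varphi$ and equals $\varphi^{-5}$. ∎

The assortment $X$ does not depend on $v$. Averaging over the classes of a segment thus gives
$$\check R(\mathbb EZ)\le\mathbb ER(Z)+\gamma,\tag{8}$$
whatever the number of classes.

### 4.2 Lifted Outer-Approximation Cuts

For one class and $\lambda\in[0,1]$, define
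$$c_\lambda(x)=2\lambda-\lambda^2(1+v^{\top}x)+\sum_{j\in[m]}D_\lambda(v_j)\,x_j,\qquad D_\lambda(t)=\frac{\big(\lambda(1+t)-1\big)_+^2}{1+t}.\tag{9}$$
This is the cut (1) plus a nonnegative term for each heavy product. To check validity, we use the identity
$$\frac1{1+t}-\big(2\lambda-\lambda^2(1+t)\big)=\frac{(\lambda(1+t)-1)^2}{1+t}.\tag{10}$$
It shows that $D_\lambda$ is zero up to the point of tangency, and beyond that point equals the gap between $1/(1+t)$ and its tangent. So $D_\lambda$ is convex with $D_\lambda(0)=0$, and is therefore superadditive. For binary $x$, the sum in (9) is at most $D_\lambda(v^{\top}x)$, and (10) yields $c_\lambda(x)\le\Phi(x)$.

**Proposition 4.** *For an integer $K\ge1$, let $\Lambda=\{(k/K)^2:k=0,\ldots,K\}$.*

*(a) For one class, the cuts $c_\lambda$ with $\lambda\in\Lambda$ have error at most $\gamma+1/K^2$.*

*(b) For a segment of $g$ classes, let $c^i_\lambda$ be the cut (9) of class $i$. The $(K+1)^g$ cuts $\sum_iw_ic^i_{\lambda_i}$ with $\lambda_1,\ldots,\lambda_g\in\Lambda$ have error at most $1/e+1/K^2$.*

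**Proof.** Fix a class and $x\in[0,1]^m$. Products of weight zero play no role for this class, so we discard them.

If $\sum_jx_j\le1$, put $\tau=0$. Otherwise choose $\tau>0$ with $\sum_jx_j\min\{1,v_j/\tau\}=1$. Let $\bar v_j=\max\{v_j,\tau\}$ and $q_j=x_jv_j/\bar v_j$. Then $\sum_jq_j\le1$, with equality if $\tau>0$. Let $Z=(\bar v_j/v_j)e_j$ with probability $q_j$, and $Z=0$ with the remaining probability. We have $\mathbb EZ=x$. Put $W=\mathbb E\Phi(Z)$ and $\lambda^*=1/(1+\tau)$.

We claim that every realization satisfies
$$\Phi(Z)-c_\lambda(Z)\le(\lambda-\lambda^*)^2/\lambda^* .$$
If $v^{\top}Z=\tau$, this follows from (10). Otherwise $Z=e_j$ with $v_j>\tau$. The left side then equals $(y-\lambda)_+^2/y$ for $y=1/(1+v_j)\le\lambda^*$, and this expression is nondecreasing in $y$.

Suppose that $\lambda^*$ lies between $(k/K)^2$ and $((k+1)/K)^2$, and let $\lambda$ be the nearer endpoint. The quantity $(\lambda-\lambda^*)^2/\lambda^*$ is largest when $\lambda^*$ is the midpoint, where it equals
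$$\frac{4k^2+4k+1}{(4k^2+4k+2)K^2}<\frac1{K^2}.$$
Since $c_\lambda$ is affine, taking expectations gives
$$\max_{\lambda\in\Lambda}c_\lambda(x)\ge W-1/K^2.\tag{11}$$
Proposition 3 gives $\check\Phi(x)\le W+\gamma$, which proves (a).

For (b), we use the standard correlation-gap argument. Let $X$ have independent Bernoulli coordinates with means $x_j$. Obtain $\xi$ from $X$ by keeping each product $j$ independently with probability $v_j/\bar v_j$. The $\xi_j$ are independent with means $q_j$, and $\mathbb E[\bar v^{\top}\xi\mid X]=v^{\top}X$.

Let $f(t)=t/(1+t)$ and $Q(t)=\sum_{j:f(\bar v_j)>t}q_j\le1$. By concavity and monotonicity of $f$,
$$1-\mathbb E\Phi(X)\ge\mathbb Ef(\bar v^{\top}\xi)\ge\mathbb E\max_jf(\bar v_j)\xi_j\ge\int_0^1\big(1-e^{-Q(t)}\big)dt\ge\Big(1-\frac1e\Big)\int_0^1Q(t)\,dt .$$
The last integral equals $\sum_jq_jf(\bar v_j)=1-W$, so $\mathbb E\Phi(X)\le W+1/e$. The same $X$ serves every class. Averaging this bound and (11) with weights $w_i$ proves (b). ∎

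Note that $c_0$ is the zero cut. The other $K$ cuts in (a) can be written down before optimization, in $O(Km)$ arithmetic operations.

### 4.3 An Approximation Scheme for Segments

We now show that every error above $\gamma$ is attainable for a whole segment, with a number of cuts that does not depend on the products.

**Proposition 5.** *Let $0<\epsilon\le1/2$. Every segment function with $g$ classes and $m$ products has*

*(a) a family of at most $2^{(1/\epsilon)^{O(g)}}$ cuts with error at most $\gamma+6\epsilon$;*

*(b) a family of at most $2^g(1/\epsilon)^{O(m)}$ cuts with error at most $6\epsilon$.*

**Proof.** Put $U=6/\epsilon^3$ and $\eta=\epsilon/U$.

*Step 1: Preprocessing.* Replace each $v_{ij}$ by $\min\{v_{ij},1/\epsilon\}$. This raises $R$ by at most $\epsilon$ at each binary point, so a cut for the new function becomes a cut for the old one when lowered by $\epsilon$. Next, delete the classes with $w_i<\epsilon/g$, which lowers $R$ by at most $\epsilon$.

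These operations cost at most $2\epsilon$ in error. From now on, $v_{ij}\le1/\epsilon$, $w_i\ge\epsilon/g$ and $\sum_iw_i\le1$. For a set $I$ of remaining classes, write $R_I=\sum_{i\in I}w_i\Phi_i$. Every cut for $R_I$ is a cut for $R$.

*Step 2: Classes with a large expected weight.* Given $x\in[0,1]^m$, let $I=\{i:v_i^{\top}x\le U\}$. We claim that
$$\check R(x)\le\check R_I(x)+\epsilon.\tag{12}$$
Take a random assortment attaining $\check R_I(x)$, and empty it with probability $\epsilon$. Then add a set $A$ that contains each $j$ independently with probability $\epsilon x_j$. The result has marginals at most $x$.

For $i\in I$, the expectation of $\Phi_i$ rises by at most $\epsilon$. For $i\notin I$, the variable $v_i(A)$ has mean $\mu>6/\epsilon^2$ and variance at most $\mu/\epsilon$. Chebyshev's inequality gives
$$\mathbb E\Phi_i(A)\le\Pr\big(v_i(A)\le\mu/2\big)+\frac2\mu\le\frac4{\epsilon\mu}+\frac2\mu\le\epsilon .$$
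Since $\check R$ is nonincreasing, (12) follows.

*Step 3: The family.* We perform the following construction for every set $I$. The *size* of product $j$ is $\sigma_j=\sum_{i\in I}w_iv_{ij}\le1/\epsilon$. If $\sigma_j>0$, its *profile* is the probability vector $u_j=(w_iv_{ij}/\sigma_j)_{i\in I}$. Partition the products of positive size into *types*, so that any $j,k$ of the same type satisfy
$$\|u_j-u_k\|_1\le\eta,\qquad|\sigma_j-\sigma_k|\le\eta\epsilon/g.\tag{13}$$
By the volume bound, the unit $\ell_1$-ball of $\mathbb R^g$ is covered by at most $(1+4/\eta)^g$ balls of radius $\eta/2$. Hence we need at most $(1+4/\eta)^g(1+g/(\eta\epsilon^2))=(1/\epsilon)^{O(g)}$ types.

Assign to each type $\theta$ a multiple $q_\theta$ of $\eta$ in $[0,2]$. Set $p'_j=q_\theta\sigma_j$ for $j\in\theta$, and $p'_j=0$ if $\sigma_j=0$. For every such assignment, include the cut
$$a'-p'^{\top}x,\qquad a'=\min_{S\subseteq[m]}\{R_I(S)+p'(S)\}.$$
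Over all sets $I$, this gives at most $2^{(1/\epsilon)^{O(g)}}$ cuts.

*Step 4: A cut that remains valid with copies.* By continuity, it suffices to bound the error at points $x\in(0,1]^m$. Take $I$ as in Step 2, so that $\sigma^{\top}x\le U$. For $z\in\mathbb R^m_+$, define
$$\widetilde R(z)=\inf\{\mathbb ER_I(Z):\ Z\in\mathbb Z^m_+\text{ takes finitely many values},\ \mathbb EZ\le z\}.$$
This function is finite, convex and nonincreasing. It therefore has a subgradient $-p\le0$ at the interior point $x$. Put $a=\widetilde R(x)+p^{\top}x$. The subgradient inequality, together with (8) and the monotonicity of $\check R_I$, gives
$$a\le R_I(z)+p^{\top}z\quad\text{for all }z\in\mathbb Z^m_+,\qquad\quad a-p^{\top}x\ge\check R_I(x)-\gamma.\tag{14}$$

In each type $\theta$, choose a *representative* $k$ minimizing $p_k/\sigma_k$, and put $\alpha_\theta=\min\{1,p_k/\sigma_k\}$. Let $q_\theta$ be the least multiple of $\eta$ that is at least $\alpha_\theta+2\eta$. The corresponding member of our family satisfies $p'_j\le p_j+3\eta\sigma_j$ for all $j$, and so
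$$p'^{\top}x\le p^{\top}x+3\epsilon.\tag{15}$$

*Step 5: Comparing the constants.* We show that $a'\ge a$. Given an assortment $S$, we transform it into a random vector $Z\in\mathbb Z^m_+$ by processing its products one at a time. Products of size zero are deleted without effect. Let $j\in S$ have type $\theta$, with representative $k$.

If $\alpha_\theta=1$, delete $j$. This raises $R_I$ by at most $\sigma_j\le p'_j$.

Otherwise, put $\mu=\sigma_j/\sigma_k$ and replace $j$ by $\nu$ copies of $k$, where $\nu\in\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$ is drawn independently with mean $\mu$. Considering $\mu\le1$ and $\mu>1$ separately shows that $\operatorname{Var}\nu\le\mu|\mu-1|$.

On $t\ge0$, the first and second derivatives of $1/(1+t)$ are bounded in absolute value by $1$ and $2$. Whatever the current vector, the replacement therefore raises $R_I$ in expectation by at most
$$\sum_{i\in I}w_i|v_{ij}-\mu v_{ik}|+\operatorname{Var}\nu\sum_{i\in I}w_iv_{ik}^2\ \le\ \sigma_j\|u_j-u_k\|_1+\frac g\epsilon\,\sigma_j|\sigma_j-\sigma_k|\ \le\ 2\eta\sigma_j .$$
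Here we used $v_{ik}\le g\sigma_k/\epsilon$ and (13). The new copies contribute $\mu p_k=\alpha_\theta\sigma_j$ to $\mathbb E[p^{\top}Z]$. The two amounts sum to at most $p'_j$.

Summing over $j\in S$ and using (14), we get
$$a\le\mathbb E[R_I(Z)+p^{\top}Z]\le R_I(S)+p'(S).$$
Thus $a'\ge a$. By (12), (14) and (15),
$$a'-p'^{\top}x\ge\check R(x)-\gamma-4\epsilon .$$
Adding the cost of Step 1 proves (a).

For (b), make every product of positive size its own type. This gives at most $2^g(1+2/\eta)^m$ cuts. In Step 5 we now have $\nu=1$, so $Z$ is binary. We may therefore restrict $Z$ to binary vectors in the definition of $\widetilde R$. Then $\widetilde R(x)=\check R_I(x)$, and the loss $\gamma$ disappears. ∎

## 5 Matching Lower Bounds

In each proof below, we draw a random test point and show that any fixed cut is unlikely to be accurate there.

We use the inequality of Hoeffding (1963). For a sum of independent variables confined to intervals of lengths $\ell_j$, each one-sided deviation from the mean by at least $\epsilon$ has probability at most $\exp(-2\epsilon^2/\sum_j\ell_j^2)$. To apply it, we need standard bounds on the coefficients of a cut (cf. Chen et al., 2024).

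**Proposition 6.** *Every cut is dominated on $[0,1]^m$ by a cut $a-p^{\top}x$ with $a\le1$ and $0\le p_j\le1-R(\{j\})$ for all $j$.*

**Proof.** If $p_j<0$, substitute $x_j=1$ in the cut. This increases it on the cube, and it stays valid because $R$ is nonincreasing. If $p_j>1-R(\{j\})$, lower $p_j$ to that value. The cut stays valid because supermodularity gives $R(S\setminus\{j\})-R(S)\le1-R(\{j\})$. Finally, $a\le R(\emptyset)=1$. ∎

All cuts in this section are assumed to have this form.

### 5.1 Errors below $\varphi^{-5}$

**Proposition 7.** *If $0<\delta<\gamma$, then $N(m+1,1,\delta)\ge\exp\big((\gamma-\delta)^2m/12\big)-1$.*

**Proof.** Put $\epsilon=(\gamma-\delta)/3$ and $\theta=\varphi^{-2}$. Product $0$ has weight $1/\epsilon$, and products $1,\ldots,m$ have weight $\varphi/m$. Let $x_0=1-\theta$, and let $x_1,\ldots,x_m$ be independent Bernoulli variables with mean $\theta$. The weight $t=(\varphi/m)\sum_{j\ge1}x_j$ has mean $1/\varphi$.

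Only the coordinate $x_0$ is fractional, so $\check\Phi(x)\ge\theta/(1+t)$. Unless $t\ge1/\varphi+\epsilon$, this implies
$$\check\Phi(x)>\varphi^{-3}-\epsilon .$$
On the other hand, $\mathbb Ex$ is the convex combination of the assortments $\{0\}$ and $[m]$ with weights $1-\theta$ and $\theta$. Every cut $c$ therefore satisfies
$$\mathbb Ec(x)\le(1-\theta)\Phi(\{0\})+\theta\,\Phi([m])\le\epsilon+\varphi^{-4}.$$

By Proposition 6, $0\le p_j\le\varphi/m$ for $j\ge1$. Hence each of the events $t\ge1/\varphi+\epsilon$ and $c(x)\ge\varphi^{-4}+2\epsilon$ has probability at most $\exp(-2\epsilon^2m/\varphi^2)$.

A family of $N$ cuts gives $N+1$ such events. At a point where none occurs, its error exceeds $\varphi^{-3}-\varphi^{-4}-3\epsilon=\delta$. A family of error at most $\delta$ must therefore have $N+1\ge\exp(2\epsilon^2m/\varphi^2)$. The claim follows from $2/(9\varphi^2)>1/12$. ∎

### 5.2 Errors below $1/e$

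**Proposition 8.** *For fixed $0<\delta<1/e$, we have $N(g,\delta)\ge2^{2^{\Omega(g)}}$.*

**Proof.** Choose integers $k\ge2$ and $r\ge1$, and a number $\epsilon>0$, such that
$$(1-1/k)^k\ge\delta+3\epsilon,\qquad(1-1/k)^r\le\epsilon .$$
Put $B=\lfloor e^{\epsilon^2g/r}/(2k)\rfloor$, and assume that $g$ is large enough for $B\ge k$.

There are $B$ blocks of $k$ products, and $w_i=1/g$. Each class *likes* exactly one product in each block. It gives weight $1/\epsilon$ to the products it likes and zero to the others. A whole block, offered as an assortment, thus has $R\le\epsilon$.

Call an assortment *transversal* if it contains at most one product from each block. We claim that the liked products can be chosen so that
$$R(S)\ge(1-1/k)^{|S|}-\epsilon\qquad\text{for every transversal }S.\tag{16}$$
This is automatic for $|S|>r$. For smaller sets, choose the liked products independently and uniformly. A class likes nothing in a transversal set $S$ with probability $(1-1/k)^{|S|}$. By Hoeffding's inequality, (16) fails for a given $S$ with probability at most $e^{-2\epsilon^2g}$. There are at most $(kB+1)^r\le e^{\epsilon^2g}$ sets to consider, so a suitable choice exists. We fix one.

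Now draw $x$ by selecting one product from each block, independently and uniformly. Selected products get the value $k/B$, and the others get zero. A random assortment with marginals $x$ is transversal and has expected size $k$. By (16) and Jensen's inequality,
$$\check R(x)\ge(1-1/k)^k-\epsilon\ge\delta+2\epsilon.\tag{17}$$

However, $\mathbb Ex$ is the average of the indicator vectors of the blocks. Thus $\mathbb Ec(x)\le\epsilon$ for every cut $c$. Since $0\le p_j\le1$, the blocks contribute independent terms in $[0,k/B]$ to $p^{\top}x$. Hence
$$\Pr\big(c(x)\ge2\epsilon\big)\le\exp(-2\epsilon^2B/k^2).$$
By (17), a family of error at most $\delta$ contains, for every realization of $x$, a cut with $c(x)\ge2\epsilon$. It therefore has at least $\exp(2\epsilon^2B/k^2)=2^{2^{\Omega(g)}}$ members. ∎

This instance also shows that sums of single-class cuts cannot guarantee a fixed error below $1/e$ for large segments, however many are used. Let $\mu_i$ be the sum of $x_j$ over the products liked by class $i$. Some random assortment with marginals $x$ contains such a product with probability $\min\{1,\mu_i\}$, so $\check\Phi_i(x)\le(1-\mu_i)_++\epsilon$.

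The variable $\mu_i$ has mean $1$ and variance at most $k/B$. Some test point therefore has $\sum_iw_i\check\Phi_i(x)\le\epsilon+\sqrt{k/B}$. For large $g$, this is more than $\delta$ below $\check R(x)$, by (17). Thus the cuts of Proposition 5 can be strictly stronger than anything obtained class by class.

### 5.3 Errors below One

**Proposition 9.** *For fixed $0<\delta<1$, we have $N(g,\delta)\ge2^{\Omega(g)}$.*

**Proof.** Put $\epsilon=(1-\delta)/4$ and $w_i=1/g$. Each class owns $k=\lceil g/\epsilon\rceil$ products. It gives them weight $1/\epsilon$ and gives all other products weight zero. For $J\subseteq[g]$ with $|J|=\lfloor\epsilon g\rfloor$, let $x^J$ offer all products owned by the classes in $J$. Then $\check R(x^J)=R(x^J)\ge1-\epsilon$.

Fix a cut $a-p^{\top}x$, and let $I$ be the set of classes whose products have total coefficient at most $1$. Suppose that the cut is within $\delta$ of $\check R$ at some $x^J$. Its value there is at least $3\epsilon$. Hence $a\ge3\epsilon$ and, since $a\le1$, we have $J\subseteq I$.

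Let $S$ contain one product of least coefficient from each class in $I$. Then $p(S)\le g/k\le\epsilon$, and validity gives
$$2\epsilon\le a-p(S)\le R(S)\le1-|I|/g+\epsilon .$$
So $|I|\le(1-\epsilon)g$. The cut is therefore accurate for at most a fraction $(1-\epsilon)^{\lfloor\epsilon g\rfloor}$ of the sets $J$, and at least $(1-\epsilon)^{-\lfloor\epsilon g\rfloor}$ cuts are needed. ∎

Proposition 1 now follows. Part (a) combines Propositions 5(b) and 7, part (b) combines Propositions 5(a) and 8, and part (c) combines Propositions 4(b) and 9.

## 6 Conclusion

We have determined how the number of cuts required by a mixed-logit segment depends on the desired accuracy. For segments of any fixed size, a bounded number of cuts achieves every error above $\varphi^{-5}$, and no subexponential number achieves a fixed error below it. A second threshold at $1/e$ separates singly from doubly exponential growth in the size of the segment. For individual classes, a few closed-form cuts already have a better worst-case guarantee than all outer-approximation and supermodular cuts together.

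These are worst-case results about one segment function at a time, and we have not tested the cuts computationally. The lower bounds concern cuts valid for all assortments, and do not cover formulations with additional variables. The growth of $N$ at exactly $\delta=\varphi^{-5}$ and $\delta=1/e$ remains open, as do the corresponding thresholds for cuts that exploit a given capacity constraint.

## APPENDIX

## A Proof of Proposition 2

Take $k^2$ light products of weight $1/k$ and one heavy product of weight $k^2$. Let $x_j=1/k$ for every product. A random assortment with these marginals has expected light weight $1$, and contains the heavy product with probability $1/k$. By Jensen's inequality,
$$\check\Phi(x)\ge\frac12-\frac1k .$$
It remains to show that each cut (1)–(3) has value at most $1/4+O(1/k)$ at $x$.

By convexity, a cut (1) has value at most $\Phi(x)=1/(k+2)$. For the other cuts, let $t\le k$ be the light weight of the generating set $S$, and put $y=1/(1+t)$. The sum of $x_j$ over the light products outside $S$ is $k-t$.

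*Cuts (2).* The last sum in (2) is at most $k^{-3}+1/(k+1)$. If $S$ contains the heavy product, then $\Phi(S)\le k^{-2}$ and we are done. Otherwise $\Phi(S)=y$, and $\Delta_j(S)\ge y^2/(k+1)$ for each light $j\notin S$. The value of the cut is then at most
$$y-y^2\,\frac{k-t}{k+1}+O(1/k)=y-y^2+\frac y{k+1}+O(1/k)\le\frac14+O(1/k).$$

*Cuts (3).* We first bound $\Phi(S)$ plus the last sum in (3). If $S$ contains the heavy product, then $\Phi(S)$ and that product's term total at most $y$, and the light terms contribute at most $k^{-3}$. Otherwise the total is at most
$$y+\frac{ty^2}{1-1/k}=2y-y^2+O(1/k).$$
The sum subtracted in (3) is at least $(k-t)/(k+1)\ge0$. In both cases, the value of the cut is therefore at most
$$2y-y^2-\frac{k-t}{k+1}+O(1/k).$$
If $t\le7$, this is at most $O(1/k)$, because $2y-y^2\le1$. If $t>7$, it is at most $2y+O(1/k)\le1/4+O(1/k)$. ∎
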